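# A Quadratic Speed-Up in Rounds for Birth-Death Sampling with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Birth-death samplers alternate a Markov move with a reweighting step that follows the Fisher-Rao gradient flow of the Kullback-Leibler divergence. With infinitely many particles, such dynamics can converge at rates that do not depend on the target. We study how much of this acceleration remains with $N$ particles.

Consider any reversible Markov chain that mixes in $T$ steps from an $M$-warm start, and whose kernel has squared Hilbert-Schmidt norm $B<\infty$. At fixed accuracy and with $N\ge B\cdot\mathrm{poly}(T,M)$, we prove that the sequential Monte Carlo birth-death sampler, followed by one importance resampling step, needs only $O(\sqrt{T\log 2M})$ rounds. If the chain comes from a continuous-time reversible process, such as a Langevin diffusion, the bound improves to
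$$O\Big(1+\sqrt{T\log(2M)/\log(N/B)}\Big).$$
A one-dimensional example shows that, in the worst case, no rule for selecting particles beats this by more than a constant factor.

We need no convexity and no lower bound on the initial density. The gain is in sequential rounds, not in total work, and $B$ is typically exponential in the dimension. The proof rests on two versions of the Carne-Varopoulos bound that tolerate sampling error.

## 1 Introduction

A standard way to sample from a probability measure $\pi\propto e^{-V}$ on $\mathbb R^d$ is to run the Langevin diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t, \tag{1}$$
where $W$ is a Brownian motion. Its law is the Wasserstein gradient flow of the Kullback-Leibler (KL) divergence (Jordan et al., 1998). It mixes slowly when $\pi$ is spread out or has bottlenecks.

Lu et al. (2019) proposed to accelerate it by killing particles where they are in excess and duplicating them where they are scarce. This birth-death mechanism is the gradient flow of the KL divergence in the Fisher-Rao (FR) geometry. Combined with (1), it gives the Wasserstein-Fisher-Rao (WFR) gradient flow.

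Under lower bounds on the initial density, these flows converge at rates that do not deteriorate with $V$ (Lu et al., 2019; 2023). Domingo-Enrich and Pooladian (2023) identified the FR flow with the annealing path
$$\rho_t^{\rm FR}\propto\rho_0^{1-\tau}\pi^{\tau},\qquad \tau=1-e^{-t}, \tag{2}$$
and deduced the exact asymptotics of its KL divergence. They also raised the question of how the rate of the WFR flow relates to that of the diffusion. Mielke and Zhu (2025) have since proved global decay estimates, and Crucinio and Pathiraja (2026) obtained additive rates for a class of strongly log-concave targets. Formula (2) also yields a splitting scheme and an implementable sequential Monte Carlo sampler (Crucinio and Pathiraja, 2025a; 2025b).

The rates above describe an infinite population. They are so fast because (2) raises a density ratio of $e^{-H}$ to order one in time $\log H$. A finite population has no particles where the density is that small. It must first explore, which is why Tan and Lu (2023) add a separate exploration component. The sensitivity of reaction-diffusion fronts to such a cutoff was pointed out by Brunet and Derrida (1997).

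This leaves a basic question about the sampler itself. *If a Markov process mixes in time $T$, how fast does it mix when $N$ copies of it interact through birth and death?*

### 1.1 Main contributions

We answer this question in the worst case, up to constant factors, for populations above a polynomial threshold. Suppose that the process is reversible, runs in continuous time, and mixes to fixed accuracy in time $T$ from a start $\rho_0\le M\pi$, with $M\geq3$. Let $B$ be the squared Hilbert-Schmidt norm of its unit-time kernel. If $N$ exceeds $B^2$ and a fixed polynomial in $T$ and $M$, then the worst-case number of rounds is of order
$$\left\lceil\sqrt{\frac{T\log M}{\log N}}\,\right\rceil. \tag{3}$$

- The birth-death sampler, with a final importance resampling step, attains (3) for every such process (Theorem 1). It uses no information about the geometry of the target.
- No rule for selecting particles does better in the worst case, even with full knowledge of $\pi$ (Theorem 2).
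- For discrete-time reversible chains, the upper bound holds without the factor $\log N$ (Theorem 1), and that factor cannot be recovered.
- For smooth potentials satisfying an integrability condition, the upper bound holds with unadjusted Langevin moves, for a population exponential in $d$ (Corollary 1).

Square-root speed-ups are familiar from non-reversible lifts (Diaconis et al., 2000) and from underdamped Langevin dynamics with convex potentials (Cao et al., 2023). Lifts cannot provide them for all chains, because they remain subject to the conductance bound (Chen et al., 1999). To our knowledge, no earlier result gives a finite birth-death population a speed-up in terms of the mixing time of a general reversible process.

The usual approach would compare the particles with their mean-field limit. Such comparisons typically lose a constant factor in each round, and so require exponentially many particles. We instead follow the random region that the population covers. Errors in this region only add up from round to round. A Chebyshev expansion, as in Carne (1985), then shows that the region fills the space in about $\sqrt T$ rounds.

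**Notation.** We write $\langle f,g\rangle=\int fg\,d\pi$, and $\|\cdot\|_p$ for the norm of $L^p(\pi)$. The measure with density $w$ with respect to $\pi$ is $w\pi$. Total variation is normalized so that $\mathrm{TV}(w\pi,\pi)=1-\int\min(w,1)\,d\pi$.

## 2 Background

### 2.1 Definitions

Let $\pi$ be a probability measure on a standard Borel space. We use two Markov kernels, both with densities with respect to $\pi$:
$$P(x,dy)=p(x,y)\,\pi(dy),\qquad K(x,dy)=k(x,y)\,\pi(dy).$$
The *reference kernel* $P$ is reversible with respect to $\pi$. It is the chain that we want to accelerate. The *move kernel* $K$ is the one that the sampler simulates. The main case is $K=P$, and allowing $K\ne P$ covers discretizations. Set
$$K^*f(y)=\int f(x)k(x,y)\,\pi(dx),\qquad B=\iint k^2\,d\pi\,d\pi,\qquad \chi=\iint\frac{p^2}{k}\,d\pi\,d\pi,$$
with $0/0=0$. By Cauchy-Schwarz, $B,\chi\ge1$.

If $K=P$, then $\chi=1$ and $B$ is the sum of the squared eigenvalues of $P$. Thus $B$ is an effective number of states. On a finite space it is at most the actual number.

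### 2.2 The birth-death sampler

Fix $\tau\in(0,\frac12]$. By (2), an FR step multiplies a measure $w\pi$ by the weight $w^{-\tau}$ and normalizes the result.

Let $w_0=d\rho_0/d\pi$, and draw $Y_0^1,\dots,Y_0^N$ independently from $\rho_0$. One *round* takes $(w_n,Y_n)$ to $(w_{n+1},Y_{n+1})$ as follows.

1. **Reweight.** Compute $\omega^i\propto w_n(Y_n^i)^{-\tau}$, with $\sum_i\omega^i=1$.
2. **Resample.** Draw $X^1,\dots,X^N$ independently from $\sum_i\omega^i\delta_{Y_n^i}$.
3. **Move.** Draw $Y_{n+1}^i\sim K(X^i,\cdot)$ independently, and set $w_{n+1}=\frac1N\sum_ik(X^i,\cdot)$.

The normalizing constant of $\pi$ cancels from the weights. With unadjusted Langevin moves, this is the cycle of Crucinio and Pathiraja (2025a), except that we begin with a reweighting and do not tie $\tau$ to the Langevin step size. Importance weights raised to a power were studied by Korba and Portier (2022).

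To stop after $n$ rounds, we output $Y_n^i$ with probability proportional to $1/w_n(Y_n^i)$. This is the step (2) with $\tau=1$. We write $\hat\rho_n$ for the law of the output.

Let $\mathcal G_n$ be the history just before $Y_n$ is drawn. Given $\mathcal G_n$, the function $w_n$ is known, the particles $Y_n^i$ are independent, and their laws average to $w_n\pi$. Hence, conditionally on $\mathcal G_n$ and for $F\ge0$,
$$\frac1N\sum_iF(Y_n^i)\quad\text{has mean }\int Fw_n\,d\pi\ \text{ and variance at most }\frac1N\int F^2w_n\,d\pi. \tag{4}$$

### 2.3 Chebyshev expansions

The following lemma is the argument behind the bound of Varopoulos (1985) and Carne (1985), with the size of the coefficients recorded.

**Lemma 1.** *Let $R$ be a self-adjoint contraction of $L^2(\pi)$, and let $\|f\|_2,\|g\|_2\le1$. Let $t\ge1$ be an integer and $D\ge0$. Suppose that $|\langle f,R^jg\rangle|\le\delta$ for all integers $0\le j\le D$ with the parity of $t$. Then*
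$$|\langle f,R^tg\rangle|\le3^D\delta+2e^{-D^2/(2t)}.$$

*Proof.* Let $C_m$ be the Chebyshev polynomial with $C_m(\cos u)=\cos mu$. Let $\Sigma$ be a sum of $t$ independent uniform signs. Since $(\cos u)^t=\mathbb E\cos(\Sigma u)$, we have $R^t=\mathbb E\,C_{|\Sigma|}(R)$.

The polynomial $C_m$ contains only powers with the parity of $m$. The recurrence $C_{m+1}(z)=2zC_m(z)-C_{m-1}(z)$ shows that the absolute values of its coefficients sum to at most $3^m$. So the event $|\Sigma|\le D$ contributes at most $3^D\delta$.

By the spectral theorem, $\|C_m(R)\|\le1$. The other event therefore contributes at most $\mathbb P(|\Sigma|>D)$, which is at most $2e^{-D^2/(2t)}$ by Hoeffding's inequality. ∎

## 3 Main result

Let $T\ge1$ be an integer, $M\ge1$ and $\varepsilon\in(0,\frac12]$. We use the following assumptions.

- **(A1)** $B$ and $\chi$ are finite.
- **(A2)** $\rho_0\le M\pi$ and $\mathrm{TV}(\rho_0P^T,\pi)\le\varepsilon$.
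- **(A3)** $P=P_1$ for a semigroup $(P_t)_{t\ge0}$ of $\pi$-reversible Markov kernels, with $P_0=I$.

Assumption (A2) concerns mixing from $\rho_0$ only, and it allows $\rho_0$ to vanish on most of the space. Assumption (A3) holds for Langevin diffusions and for reversible jump processes. It is needed only for the gain in $\log N$.

**Theorem 1.** *Suppose (A1) and (A2) hold. Let*
$$\Lambda\ge1200\log\frac{\chi TM}{\varepsilon},\qquad N\ge B\,e^{\Lambda/\tau}. \tag{5}$$
*Set*
$$n_*=1+\Big\lceil\sqrt{8T\log(M/\varepsilon)}\Big\rceil. \tag{6}$$
*If (A3) also holds, one may instead set*
$$n_*=4\Big\lceil80\sqrt{T\log(M/\varepsilon)/\Lambda}\Big\rceil. \tag{7}$$
*Then the following hold for every integer $n$ with $n_*\le n\le e^{\Lambda/100}$.*

*(a) $\mathrm{TV}(\hat\rho_n,\pi)\le2\varepsilon$.*

*(b) If $K$ leaves $\pi$ invariant, the final importance step can be replaced by $J=\lceil\tau^{-1}\log(\Lambda/(\tau\varepsilon))\rceil$ ordinary rounds:*
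$$\mathbb E\,\mathrm{TV}(w_{n+J}\pi,\pi)\le2\varepsilon.$$

The range of $n$ is never empty, because $e^{\Lambda/100}\ge(TM/\varepsilon)^{12}$. For a given large $N$, one can take $\Lambda=\tau\log(N/B)$. By (5), the value (7) is always at most $4+10\sqrt T$. The constants are not optimized; Remark 2 gives a much smaller polynomial in the basic case.

For the diffusion (1), the exact transition density is usually unavailable. The next result needs only evaluations of $V$, $\nabla V$ and the initial density.

**Corollary 1.** *Let $\pi\propto e^{-V}$ on $\mathbb R^d$, where $V$ is $C^2$ and $\|\nabla^2V\|_{\rm op}\le L$. Let $0<h\le1/(4L)$, and assume $\int e^{-h|\nabla V|^2/2}dx<\infty$. Suppose that $\rho_0\le M\pi$, and that (1) started from $\rho_0$ is within $\varepsilon$ of $\pi$ in total variation at time $t_{\rm mix}>0$.*

*Then Theorem 1(a) holds for the moves $K(x,\cdot)=\mathcal N(x-h\nabla V(x),2hI)$, with $n_*$ given by (7) and*
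$$T=\lceil t_{\rm mix}/h\rceil,\qquad\chi\le2^d,\qquad B\le h^{-d/2}\int e^{-h|\nabla V|^2/2}\,dx.$$

The bounds on $\chi$ and $B$ are proved in the appendix.

### 3.1 Proof

The first step reduces the particle system to a single inequality. Write
$$\psi(s)=\min(s,1)^{1-\tau}.$$

**Proposition 1.** *For each $n\ge0$ there is a random function $e_n\ge0$ such that*
$$w_{n+1}\ge K^*\psi(w_n)-e_n,\qquad\mathbb E\|e_n\|_1\le3\sqrt{B/N}.$$

The proof is a variance computation, deferred to the appendix. The error does not depend on how small $w_n$ is, because $\tau\le\frac12$.

The next two propositions are deterministic. For measurable sets $S_0,\dots,S_n$, not necessarily nested, define their *leakage* by
$$\eta=\sum_{j=0}^{n-1}\langle1_{S_j},P1_{S_{j+1}^c}\rangle.$$
Successive balls in a graph have zero leakage, and this is the setting of the classical Carne-Varopoulos bound. We need bounds that are linear in $\eta$, with no factor exponential in $n$.

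**Proposition 2.** *If $S_0,\dots,S_n$ have leakage $\eta$, and $n$ has the parity of $T$, then*
$$\langle1_{S_0},P^T1_{S_n^c}\rangle\le2e^{-n^2/(2T)}+2T\eta.$$

*Proof.* Call a pair $(x,y)$ *admissible* if, for every $j<n$,
$$x\in S_j\Rightarrow y\in S_{j+1}\qquad\text{and}\qquad y\in S_j\Rightarrow x\in S_{j+1}.$$
By reversibility, a step of the stationary chain is inadmissible with probability at most $2\eta$.

Let $R$ be the kernel $P$ restricted to admissible pairs. It is symmetric and sub-Markov, so it is a self-adjoint contraction of $L^2(\pi)$. Put $f=1_{S_0\cap\{R1>0\}}$ and $g=1_{S_n^c}$. A union bound over the $T$ steps gives
$$\langle1_{S_0},P^Tg\rangle\le\langle f,R^Tg\rangle+2T\eta.$$

Consider a path $x_0,\dots,x_j$ with admissible steps and $f(x_0)=1$, where $j\le n$ has the parity of $n$. Its endpoint belongs to some admissible pair, even if $j=0$. Going back and forth along that pair extends the path to length $n$ without changing its endpoint. Hence $x_j\in S_n$.

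It follows that $\langle f,R^jg\rangle=0$ for all such $j$. Apply Lemma 1 with $D=n$ and $\delta=0$. ∎

In continuous time more is true. If crossing a layer in unit time has probability about $e^{-\ell}$, the layer behaves as though its width were at least of order $\sqrt\ell$. These widths add up, with no assumption on the geometry.

**Proposition 3.** *Suppose (A3) holds, and let $m,\ell\ge1$ be integers. If $S_0,\dots,S_{4m}$ have leakage $\eta$, then*
$$\langle1_{S_0},P_T1_{S_{4m}^c}\rangle\le2e^{-m^2\ell/(8T)}+e^{-\ell}+e^{7\ell}T\eta.$$

*Proof.* **Step 1: leakage at shorter times.** Fix $t\in[0,1]$, and draw $x\sim\pi$. Given $x$, draw independently
$$U,U'\sim P_{t/2}(x,\cdot),\qquad U''\sim P_{1-t/2}(x,\cdot).$$
By reversibility, $(U,U')$ is a stationary step of $P_t$, while $(U,U'')$ and $(U'',U')$ are stationary steps of $P_1$.

Suppose that $U\in S_j$ and $U'\notin S_{j+2}$. Then either the step $(U,U'')$ goes from $S_j$ to $S_{j+1}^c$, or the step $(U'',U')$ goes from $S_{j+1}$ to $S_{j+2}^c$. With $A_i=S_{2i}$, this gives
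$$\sum_{i=0}^{2m-1}\langle1_{A_i},P_t1_{A_{i+1}^c}\rangle\le\eta\qquad\text{for every }t\in[0,1]. \tag{8}$$

**Step 2: removing exceptional transitions.** Let $(Z_j)$ be the chain with kernel $P_{1/\ell}$, and put $\xi=e^{-5\ell}$. Call $x$ *good* if, for every $i<2m$ with $x\in A_i$,
$$\mathbb P_x\big(Z_j\notin A_{i+1}\text{ for some }0\le j\le\ell\big)\le\xi.$$
Taking $j=0$ shows that a good point of $A_i$ lies in $A_{i+1}$, and hence in all the later sets. By (8) and Markov's inequality, the points that are not good have measure at most $(\ell+1)\eta/\xi$.

Call $(x,y)$ *admissible* if both points are good and, for every $i<2m$,
$$x\in A_i\Rightarrow y\in A_{i+1}\qquad\text{and}\qquad y\in A_i\Rightarrow x\in A_{i+1}.$$
A stationary step of $Z$ is inadmissible with probability at most $2(\ell+1)\eta/\xi+2\eta\le6\ell\eta/\xi$.

Let $R$ be $P_{1/\ell}$ restricted to admissible pairs. It is again a self-adjoint contraction. Let $f$ be the indicator of the good points of $A_0$, and let $g=1_{A_{2m}^c}$. A union bound over $\ell T$ steps, together with $6\ell^2\le e^{2\ell}$, gives
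$$\langle1_{A_0},P_Tg\rangle\le\langle f,R^{\ell T}g\rangle+e^{7\ell}T\eta. \tag{9}$$

**Step 3: short admissible paths rarely escape.** We claim that
$$\langle f,R^jg\rangle\le2^m\xi^{m/2}\qquad\text{for }0\le j\le m\ell/2. \tag{10}$$
Define stopping times by $s_0=0$ and
$$s_{i+1}=\inf\{s\ge s_i:Z_s\notin A_{2i+1}\},\qquad 0\le i<m.$$
Let $F_i$ be the event that $s_i<\infty$, that $Z_{s_i}$ is a good point of $A_{2i}$, and that $s_{i+1}-s_i\le\ell$. This event is determined by the path up to time $s_{i+1}$. By the strong Markov property, its conditional probability given the path up to time $s_i$ is at most $\xi$. A union bound over subsets shows that at least $m/2$ of the events $F_i$ occur with probability at most $2^m\xi^{m/2}$.

Now $\langle f,R^jg\rangle$ is the stationary probability that $f(Z_0)=1$, the first $j$ steps are admissible, and $Z_j\notin A_{2m}$. On this event $Z_0,\dots,Z_j$ are all good. In particular $Z_j$ lies in none of the sets $A_i$, so $s_m\le j$.

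On the same event, $Z_{s_i}\in A_{2i}$ for all $i\le m$, by induction. Indeed, if $Z_{s_i}\in A_{2i}$ with $i<m$, then $Z_{s_i}\in A_{2i+1}$ because it is good, so $s_{i+1}>s_i$. The admissible step at time $s_{i+1}$ starts in $A_{2i+1}$, and therefore ends in $A_{2i+2}$.

Finally, since $s_m\le m\ell/2$, at least $m/2$ of the gaps $s_{i+1}-s_i$ are at most $\ell$. So at least $m/2$ of the events $F_i$ occur, which proves (10).

**Step 4: extrapolation.** Apply Lemma 1 with $t=\ell T$, $D=m\ell/2$ and $\delta=2^m\xi^{m/2}$. Since $4\cdot3^\ell\le e^{3\ell}$,
$$3^D\delta=(4\cdot3^\ell e^{-5\ell})^{m/2}\le e^{-\ell}.$$
Thus $\langle f,R^{\ell T}g\rangle\le e^{-\ell}+2e^{-m^2\ell/(8T)}$. Combining this with (9) completes the proof. ∎

We now apply these bounds to the region covered by the particles.

*Proof of Theorem 1.* Set
$$a=e^{-\Lambda/(4\tau)},\qquad S_j=\{w_j\ge a\}.$$
Then $a\le e^{-\Lambda/2}$, and (5) gives $\sqrt{B/N}\le a^2$.

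**The leakage is small.** We have $\psi(w_j)\ge a^{1-\tau}1_{S_j}$. So Proposition 1 gives $a^{1-\tau}K^*1_{S_j}\le a+e_j$ on $S_{j+1}^c$. Integrating,
$$\mathbb E\iint_{S_j\times S_{j+1}^c}k\,d\pi\,d\pi\le a^{\tau-1}\big(a+3\sqrt{B/N}\big)\le4a^\tau. \tag{11}$$
By Cauchy-Schwarz, $\iint_Fp\le(\chi\iint_Fk)^{1/2}$ for every set $F$ of pairs. Since $a^\tau=e^{-\Lambda/4}$, the leakage $\eta$ of $S_0,\dots,S_n$ satisfies
$$\mathbb E\eta\le2n\sqrt\chi\,e^{-\Lambda/8}\le2\chi\,e^{-0.115\Lambda}. \tag{12}$$

**The particles cover most of $\pi$.** Stationarity gives
$$\pi(S_{j+1}^c)\le\pi(S_j^c)+\langle1_{S_j},P1_{S_{j+1}^c}\rangle.$$
Hence $\pi(S_n^c)\le\pi(S_{n'}^c)+\eta$ for every $n'\le n$. Also $w_0\le M(a+1_{S_0})$, so (A2) implies
$$\pi(A)\le\varepsilon+Ma+M\langle1_{S_0},P^T1_A\rangle. \tag{13}$$
This holds for every measurable set $A$, and therefore also for random ones.

We will use two numerical bounds, which follow from $\varepsilon\le\frac12$ and (5):
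$$2M(\varepsilon/M)^4\le\varepsilon/4,\qquad\chi TMe^{-\Lambda/200}\le\varepsilon^6\le\varepsilon/32.$$

In case (6), choose $n'\in\{n-1,n\}$ with the parity of $T$. Then $n'^2/(2T)\ge4\log(M/\varepsilon)$. By Proposition 2, (12) and (13),
$$\mathbb E\pi(S_n^c)\le\tfrac54\varepsilon+Ma+3TM\,\mathbb E\eta\le\tfrac54\varepsilon+7\chi TMe^{-\Lambda/200}.$$

In case (7), take $n'=n_*=4m$ and $\ell=\lfloor\Lambda/100\rfloor\ge\Lambda/200$. Then $m^2\ell/(8T)\ge4\log(M/\varepsilon)$. By Proposition 3, (12) and (13),
$$\mathbb E\pi(S_n^c)\le\tfrac54\varepsilon+Ma+Me^{-\ell}+2TMe^{7\ell}\,\mathbb E\eta\le\tfrac54\varepsilon+6\chi TMe^{-\Lambda/200}.$$

In both cases,
$$\mathbb E\pi(S_n^c)\le\tfrac32\varepsilon. \tag{14}$$

**Part (a).** We use a convexity argument familiar from the analysis of iterated importance resampling (Andrieu et al., 2018). Condition on $\mathcal G_n$, and write $w=w_n$ and $Y^i=Y^i_n$.

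The sum $\sum_{j\ne i}1/w(Y^j)$ is independent of $Y^i$, and by (4) its mean is at most $N$. By Jensen's inequality, the output lies in a set $A$ with conditional probability
$$\sum_i\mathbb E\,\frac{1_A(Y^i)}{1+w(Y^i)\sum_{j\ne i}1/w(Y^j)}\ \ge\ \sum_i\mathbb E\,\frac{1_A(Y^i)}{1+Nw(Y^i)}\ =\ \int_A\frac{Nw}{1+Nw}\,d\pi.$$
Removing the conditioning and using (14),
$$\mathrm{TV}(\hat\rho_n,\pi)\le\mathbb E\int\frac{d\pi}{1+Nw_n}\le\mathbb E\pi(S_n^c)+\frac1{Na}\le\tfrac32\varepsilon+a^3\le2\varepsilon.$$

**Part (b).** Put $\theta=1-\tau$ and
$$\varphi_j(s)=\min\{1,\ s^{\theta^j},\ s/a\}.$$
Each $\varphi_j$ is concave, nondecreasing and $(1/a)$-Lipschitz. Moreover $\varphi_0(s)=\min(s,1)$ and $\varphi_j\circ\psi\ge\varphi_{j+1}$.

Since $K$ preserves $\pi$, we have $K^*1=1$, and $K^*$ preserves integrals. Proposition 1 and Jensen's inequality therefore give, for all $i,j\ge0$,
$$\mathbb E\int\varphi_j(w_{i+1})\,d\pi\ \ge\ \mathbb E\int\varphi_j\big(K^*\psi(w_i)\big)\,d\pi-3a\ \ge\ \mathbb E\int\varphi_{j+1}(w_i)\,d\pi-3a.$$
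On $S_n$, the choice of $J$ ensures that
$$\varphi_J(w_n)\ge a^{\theta^J}\ge1-e^{-\tau J}\frac{\Lambda}{4\tau}\ge1-\frac\varepsilon4.$$
Iterating $J$ times and using (14),
$$\mathbb E\,\mathrm{TV}(w_{n+J}\pi,\pi)\le\tfrac32\varepsilon+\tfrac14\varepsilon+3Ja.$$
The number $z=\Lambda/\tau$ is at least $1600$, at least $1/\tau$, and at least $2400\log(1/\varepsilon)$. Hence $J\le3z^2$ and $3Ja\le9z^2e^{-z/4}\le e^{-z/8}\le\varepsilon/4$. ∎

**Remark 1.** Mixing enters only through (13). Suppose instead that $\rho_0P^T\ge\delta\pi$ on a set of measure at least $1-\varepsilon$, for some $\delta\in(0,1]$. Then (13), and so the theorem, holds with $M/\delta$ in place of $M$. For metastable targets, this allows a value of $T$ far below the mixing time.

**Remark 2.** Let $K=P$, $\tau=\frac12$ and $N\ge B$. Taking $a=\sqrt{B/N}$ in (11), the same proof gives, for $n\ge1$ with the parity of $T$,
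$$\mathrm{TV}(\hat\rho_n,\pi)\le\varepsilon+2Me^{-n^2/(2T)}+10\,nTM\,(B/N)^{1/4}.$$

## 4 Tightness

A *population scheme* starts from $N$ samples of $\rho_0$. In each round it selects $N$ parents among all the points generated so far, with repetition allowed, and moves each one independently by $K$. After $n$ rounds it outputs one of the generated points. Its choices may be randomized and may use full knowledge of $\pi$ and $K$. The birth-death sampler is such a scheme.

**Theorem 2.** *Let $T\ge1$ be an integer and $M\ge3$. There are a reflected Langevin diffusion on an interval and an initial law $\rho_0$ that satisfy (A1)–(A3) with $K=P$, $\varepsilon=\frac1{16}$ and $B\le1+\sqrt{T\log M}$, and that have the following property. Every population scheme with $N\ge M$ whose output is within $2\varepsilon$ of $\pi$ in total variation uses*
$$n\ge10^{-3}\sqrt{\frac{T\log M}{\log N}}$$
*rounds.*

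*Proof.* Put $\lambda=\frac14\sqrt{T\log M}$ and $\beta=(\log M)/\lambda$. Consider (1) on $[0,\lambda]$, with $V(x)=\beta x$ and reflection at both ends. Let $\rho_0$ be $\pi$ conditioned on $[\lambda/2,\lambda]$.

We first check the assumptions. The density $d\rho_0/d\pi$ is at most $1+\sqrt M\le M$. The $j$-th nonzero eigenvalue of the negative generator is $\beta^2/4$ plus the $j$-th Dirichlet eigenvalue of the interval, so it is at least $(j/\lambda)^2$. Therefore
$$B\le1+\sum_{j\ge1}e^{-2(j/\lambda)^2}\le1+\lambda.$$

Paths driven by the same Brownian motion stay ordered. They have all merged once the path started at $\lambda$ hits $0$. By optional stopping, this hitting time has mean at most $\lambda/\beta=T/16$. Markov's inequality then gives (A2).

Next we bound the distance that the population can travel. Let $D(x)=(\lambda/2-x)_+$, which vanishes $\rho_0$-almost surely. One move satisfies
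$$D(X_1)\le D(X_0)+\beta+\sqrt2\max_{0\le s\le1}(W_s-W_1). \tag{15}$$
To see this, suppose $D(X_1)>D(X_0)$, and consider the last visit to the level $\min(X_0,\lambda/2)$ before time $1$. After that visit the path does not touch $\lambda$, and reflection at $0$ only pushes it to the right.

The maximum in (15) has the law of $|G|$, with $G$ standard normal. The largest of $N$ such variables has mean at most $\sqrt{2\log2N}$. So in each round, whatever the selection rule, the largest value of $D$ among the generated points grows in expectation by at most
$$\beta+2\sqrt{\log2N}\le7\sqrt{\log N}.$$
Here we used $\beta=4\sqrt{(\log M)/T}$ and $N\ge M\ge3$.

Finally, $\pi$ has a decreasing density, so $\pi(D\ge\lambda/4)\ge\frac14$. An output within $\frac18$ of $\pi$ thus has $\mathbb ED\ge\lambda/32$. This forces $7n\sqrt{\log N}\ge\sqrt{T\log M}/128$. ∎

To compare the two theorems, take $K=P$, $\tau=\frac12$, $\varepsilon=\frac1{16}$ and $\Lambda=\frac14\log N$. Condition (5) holds once $N\ge B^2$ and $N\ge(16TM)^{4800}$. For the example in Theorem 2, the second inequality implies the first. The upper and lower bounds then both have the order (3).

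Three further examples show the roles of the hypotheses. In each, the required accuracy is $\frac18$.

- **The obstruction is present for Gaussian targets.** Let $\pi=\mathcal N(0,\sigma^2)$ with $\sigma\ge2$, and let $\rho_0$ be $\pi$ conditioned on $[0,\infty)$. Then $M=2$ and $T=O(\sigma^2)$. Exact and unadjusted Langevin moves of unit duration both have the form $x\mapsto cx+vG$, with $0\le c\le1$ and $v^2\le2$. The argument above, with $D(x)=(-x)_+$, gives $n\ge\sigma/(32\sqrt{\log2N})$.

- **The gain in $\log N$ can fail without (A3).** Take the lazy walk on a path with $2m$ vertices and uniform target, started uniformly on one half. Then $M=2$ and $T=O(m^2)$. Every population scheme needs at least $m/2$ rounds, however large $N$ is.

- **The population must grow polynomially with $T$.** Take two equally likely states with jump rate $1/T$, started in one of them. Then $B\le2$ and the mixing time is $O(T)$. The other state is found with probability at most $nN/T$. So $O(\sqrt T)$ rounds require $N$ of order at least $\sqrt T$, and the total number of moves is always of order at least $T$.

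## 5 Conclusion

For reversible processes with square-integrable kernels and warm starts, birth and death give a square-root speed-up in the number of rounds, with $B\cdot\mathrm{poly}(T,M,1/\varepsilon)$ particles. In continuous time, a larger population gains a further factor $\sqrt{\log(N/B)}$, and no selection rule gains more in the worst case. In particular, making the number of rounds independent of the mixing time can require $\log N$ of order $T$.

Two questions remain open. The first is the smallest power of $T$ that can appear in the population threshold. The second is whether $B$, which is the cost of estimating a density from particles, can be avoided for structured high-dimensional targets.

## References

C. Andrieu, A. Lee and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24, 2018.

É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56, 1997.

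Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis*, 247, 2023.

T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

F. R. Crucinio and S. Pathiraja. Sequential Monte Carlo approximations of Wasserstein–Fisher–Rao gradient flows. arXiv:2506.05905, 2025a.

F. R. Crucinio and S. Pathiraja. An operator splitting analysis of Wasserstein–Fisher–Rao gradient flows. arXiv:2511.18060, 2025b.

F. R. Crucinio and S. Pathiraja. Preservation of log-concavity and convergence of Wasserstein–Fisher–Rao gradient flows. arXiv:2609.18118, 2026.

P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 10, 2000.

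C. Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback-Leibler divergence along its Fisher-Rao gradient flow. arXiv:2302.12229, 2023.

R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29, 1998.

A. Korba and F. Portier. Adaptive importance sampling meets mirror descent: a bias-variance tradeoff. *AISTATS*, 2022.

Y. Lu, J. Lu and J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

Y. Lu, D. Slepčev and L. Wang. Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. *Nonlinearity*, 36, 2023.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

A. Mielke and J.-J. Zhu. Hellinger-Kantorovich gradient flows: global exponential decay of entropy functionals. arXiv:2501.17049, 2025.

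L. Tan and J. Lu. Accelerate Langevin sampling with birth-death process and exploration component. arXiv:2305.05529, 2023.

N. Th. Varopoulos. Long range estimates for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

## A Remaining proofs

*Proof of Proposition 1.* Condition on $\mathcal G_n$, and write $w=w_n$ and $Y^i=Y_n^i$. Almost surely $0<w(Y^i)<\infty$. Let $r=\psi(w)/w$ on $\{w>0\}$, and $r=0$ elsewhere. Since $\tau\le\frac12$,
$$r\le w^{-\tau},\qquad rw\le1,\qquad r^2w\le1.$$

**Weighting.** Define $g=\frac1N\sum_ir(Y^i)k(Y^i,\cdot)$. Apply (4) to $F=r\,k(\cdot,y)$ and integrate over $y$. This gives
$$\mathbb E\|g-K^*\psi(w)\|_2^2\le B/N. \tag{16}$$

**Normalization.** Let $\Gamma=\frac1N\sum_iw(Y^i)^{-\tau}$ and $\bar\Gamma=\max(\Gamma,1)$. By (4) and Jensen's inequality,
$$\mathbb E\Gamma=\int w^{1-\tau}d\pi\le1,\qquad\operatorname{Var}\Gamma\le\frac1N\int_{\{w>0\}}w^{1-2\tau}d\pi\le\frac1N.$$
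Since $\|g\|_1\le\Gamma$, it follows that
$$\mathbb E\|g-g/\bar\Gamma\|_1\le\mathbb E(\Gamma-1)_+\le N^{-1/2}. \tag{17}$$

**Resampling.** The function $c=r\,w^\tau\,\Gamma/\bar\Gamma$ takes values in $[0,1]$. Hence
$$g':=\frac1N\sum_ic(X^i)k(X^i,\cdot)\le w_{n+1}.$$
We have $\omega^ic(Y^i)=r(Y^i)/(N\bar\Gamma)$. So, given $Y=(Y^1,\dots,Y^N)$, the mean of $g'$ is $g/\bar\Gamma$. With $b(x)=\|k(x,\cdot)\|_2^2$,
$$\mathbb E\big[\|g'-g/\bar\Gamma\|_2^2\,\big|\,Y\big]\le\frac1N\sum_i\omega^ic(Y^i)^2b(Y^i)\le\frac1{N^2}\sum_ir(Y^i)b(Y^i).$$
Taking expectations with (4),
$$\mathbb E\|g'-g/\bar\Gamma\|_2^2\le\frac1N\int rwb\,d\pi\le B/N. \tag{18}$$

Set $e_n=|g'-K^*\psi(w)|$. Then $w_{n+1}\ge K^*\psi(w)-e_n$. The bound on $\mathbb E\|e_n\|_1$ follows from (16)–(18) and $B\ge1$. ∎

*Proof of Corollary 1.* Let $P_t$ be the transition kernel of (1) over time $ht$. Then (A2) and (A3) hold, and it remains to bound $B$ and $\chi$.

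**The bound on $B$.** The Lebesgue density of $K(x,\cdot)$ is
$$q(x,y)=c_h\exp\big(-|y-x+h\nabla V(x)|^2/(4h)\big),$$
where $c_h$ is the Gaussian normalizing constant. We have $B=\iint q(x,y)^2e^{V(y)-V(x)}\,dx\,dy$.

With $v=y-x$, smoothness gives $V(y)-V(x)\le\nabla V(x)\cdot v+L|v|^2/2$. Therefore
$$q(x,y)^2e^{V(y)-V(x)}\le c_h^2\,e^{-(1-Lh)|v|^2/(2h)}\,e^{-h|\nabla V(x)|^2/2}.$$
For $Lh\le\frac14$, the Gaussian integral $c_h^2\int e^{-(1-Lh)|v|^2/(2h)}dv$ is at most $h^{-d/2}$. This proves the bound on $B$.

**The bound on $\chi$.** Let $\mathbb P$ be the law of (1) on $[0,h]$ with $X_0\sim\pi$. Let $\mathbb K$ be the corresponding law with the drift frozen at $-\nabla V(X_0)$. The data-processing inequality for the chi-squared divergence gives $\chi\le\mathbb E_{\mathbb P}[d\mathbb P/d\mathbb K]$.

Both drifts grow at most linearly, so Girsanov's theorem applies. With $u_s=(\nabla V(X_0)-\nabla V(X_s))/\sqrt2$,
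$$\frac{d\mathbb P}{d\mathbb K}=\exp\Big(\int_0^hu\cdot dW-\int_0^h|u|^2ds\Big)\exp\Big(\frac32\int_0^h|u|^2ds\Big).$$
The square of the first factor is a stochastic exponential, so its mean under $\mathbb P$ is at most one. By Cauchy-Schwarz, and then Jensen's inequality in time,
$$\chi^2\le\mathbb E\exp\Big(\frac32L^2\int_0^h|X_s-X_0|^2ds\Big)\le\sup_{s\le h}\mathbb E\exp\Big(\frac32L^2h\,|X_s-X_0|^2\Big).$$

To bound the last term we use the forward-backward decomposition of Lyons and Zheng (1988). Let $I_s=\int_0^s\nabla V(X_r)\,dr$. The vector $X_s-X_0+I_s$ has law $\mathcal N(0,2sI)$. By time reversal, so does $X_0-X_s+I_s$. Thus $X_s-X_0$ is the average of two vectors with this law.

By convexity, the last expectation is at most $(1-6L^2hs)^{-d/2}\le(8/5)^{d/2}$. Hence $\chi\le(8/5)^{d/4}\le2^d$. ∎
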